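# Linear Convergence under General Convex Constraints: Upper and Lower Query Bounds from the Shape of Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected gradient descent (PGD) converges linearly on a Euclidean ball when the objective is convex and smooth and its gradient does not vanish on the ball. We ask which other convex constraints permit such fast convergence. We count the value-and-gradient queries of deterministic methods and treat computation with the constraint set as free. The answer depends on the caps that half-spaces cut from the set.

**(I)** One method, defined for every compact convex set, converges linearly at a dimension-free rate whenever the caps of height $s$, in directions near the nonzero optimal gradient, lie within $O(\sqrt s)$ of affine subspaces of bounded dimension.

**(II)** Such a condition is necessary up to logarithms. A family of sets of bounded diameter has dimension-free polylogarithmic complexity, for gradients bounded away from zero, if and only if all its caps satisfy this condition with polylogarithmic constants.

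**(III)** On every compact convex set, the radius in the accelerated error bound can be replaced by an entropy number, at a polylogarithmic cost. This determines the complexity on every polytope, up to factors polylogarithmic in the accuracy and the number of vertices.

## 1 Introduction

Many learning tasks lead to the optimization problem (OP)

$$\min_{\delta\in K}\Phi(\delta),\tag{1}$$

where $K\subset\mathbb R^d$ is compact and convex, and $\Phi$ is convex with an $M$-Lipschitz gradient. Let $\delta^\triangle$ be a solution and $g^\triangle=\nabla\Phi(\delta^\triangle)$. The standard method for OP (1) is PGD:

$$\delta_{i+1}=\mathcal P_K[\delta_i-\eta\nabla\Phi(\delta_i)].\tag{2}$$

Without strong convexity, the general dimension-free guarantees for PGD and its accelerated versions are sublinear.

The paper *Local Linear Convergence of Projected Gradient Descent: A Discrete and Continuous Analysis* [1] shows that the constraint can improve on this. On a sufficiently small ball without critical points, PGD and its limiting differential equation converge locally at a linear rate. That paper leaves general constraints open and names polytopes and simplices as obstacles.

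We study this question for all convex sets and all deterministic first-order methods. The relevant objects are the caps

$$\mathcal C(g,\tau)=\Big\{x\in K:\langle g,x\rangle\le\min_K\langle g,\cdot\rangle+\tau\Big\}.$$

The *flat dimension* $k$ of such a cap is the least $n$ for which the cap lies within $n\sqrt{\tau/M}$ of an affine subspace of dimension below $n$.

**In the discrete-time scenario**, we give a method that reduces its error bound by a constant factor with $O(k)$ queries, amortized over the run. No deterministic method can guarantee such a reduction with fewer than order $k^{2/3}$ queries. Neither exponent can be improved. A second upper bound, based on covering numbers, closes the gap up to logarithms for polytopes.

**In the continuous-time scenario**, the projected gradient flow needs more, and so does PGD. They converge linearly for all objectives with a given optimal gradient exactly when the corresponding caps lie within $O(\sqrt\tau)$ of a *point*. Thus one flat direction can defeat PGD, although a bounded number of them costs the method of Section 3 only a constant factor.

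## 2 Preliminary and Outline

### 2.1 Preliminary

Norms are Euclidean unless indicated, $R>0$ is the diameter of $K$, and $C$ denotes absolute constants. The class $\mathcal F_M$ consists of the convex functions on $\mathbb R^d$ with $M$-Lipschitz gradient.

A *method* is deterministic and knows $K$ and $M$. A query at $x\in\mathbb R^d$ returns $\Phi(x)$ and $\nabla\Phi(x)$. A *$\tau$-solution* is a point $y\in K$ with $\Phi(y)\le\min_K\Phi+\tau$.

**Definition 2.1.** Let $Q$ be compact and convex, and put $\rho=\sqrt{\tau/M}$. The Kolmogorov width $d_n(Q)$ is the least $r$ such that $Q$ lies within $r$ of an affine subspace of dimension at most $n$. Define

$$\begin{aligned}
k(Q,\tau)&=\min\{n\ge1:d_{n-1}(Q)\le n\rho\},\\
k'(Q,\tau)&=\min\{n\ge1:d_{n-1}(Q)\le n^{3/2}\rho\},\\
h(Q,\tau)&=\min\{n\ge1:Q\text{ is covered by at most }e^n\text{ balls of radius }n\rho\}.
\end{aligned}$$

All three are nondecreasing in $Q$ and nonincreasing in $\tau$. For $Q\subset K$,

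$$k\le\min\{d+1,\lceil R/\rho\rceil\},\qquad k'\le k\le\lceil (k')^{3/2}\rceil.\tag{3}$$

We also write

$$\tau_j=(3/4)^jMR^2,\qquad\rho_j=\sqrt{\tau_j/M},\qquad\mathcal G_j=\{g:\|g-g^\triangle\|^2\le2M\tau_j\}.$$

### 2.2 Outline

Section 3 states the query bounds, and Section 4 treats PGD and its flow. Section 5 discusses sharpness, and Section 6 gives examples. Related work and limitations appear in Appendices A and B. The proofs are in Appendices C–E.

## 3 The Discrete-Time Scenario

**Theorem 3.1 (Upper Bound).** *For every compact convex $K$ there is a method that, for all $\Phi\in\mathcal F_M$ and $\tau>0$, finds a $\tau$-solution within*

$$1+C\sum_{j:\,\tau_j>\tau}\ \max_{g\in\mathcal G_j}k\big(\mathcal C(g,\tau_j),\tau_j\big)$$

*queries. The method is not given $g^\triangle$.*

See proof in Appendices C.1 and C.2.

By (3), this bound contains both the accelerated bound $O(R\sqrt{M/\tau})$ and the cutting-plane bound $O(d\log(MR^2/\tau))$. When the flat dimensions stay bounded, it gives linear convergence with a constant independent of $d$.

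**Theorem 3.2 (Lower Bound).** *Fix $K$, $g$ and $\tau>0$, and let $Q=\mathcal C(g,\tau)$. Suppose that a method finds a $\tau$-solution within $N$ queries for every $\Phi\in\mathcal F_M$ satisfying $\|\nabla\Phi-g\|\le\sqrt{M\tau}$ on $\mathbb R^d$. Then*

$$N\ge\tfrac17k'(Q,\tau)-1\ge\tfrac17k(Q,\tau)^{2/3}-2.$$

*The hard objectives share a known $9\tau$-solution.*

See proof in Appendix C.3.

The two theorems give the following characterization.

**Theorem 3.3 (Characterization).** *Suppose that $M=1$ and that $\mathcal K$ is a family of compact convex sets of diameter at most $1$, in arbitrary dimensions. The following are equivalent.*

*(a) For every $a>0$ there is $b$ with this property. On each $K\in\mathcal K$ and for each $\tau\le1/4$, some method finds a $\tau$-solution within $b\log^b(1/\tau)$ queries for every $\Phi\in\mathcal F_1$ with $\|\nabla\Phi\|\ge a$ on $K$.*

*(b) There is $b$ such that $k(\mathcal C(u,s),s)\le b\log^b(1/s)$ for all $K\in\mathcal K$, all unit vectors $u$ and all $s\le1/4$.*

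*If the flat dimensions in (b) are at most a constant $n$, then for $a\le1$ the number of queries in (a) is at most $C(a^{-1}+na^{-1/2}\log(1/\tau))$.*

See proof in Appendix C.4.

A convex set can have small covering numbers without being close to a low-dimensional subspace. The next bound exploits this.

**Theorem 3.4 (Entropy Bound).** *For every compact convex $K$ there is a method that, for all $\Phi\in\mathcal F_M$ and $\tau>0$, finds a $\tau$-solution within*

$$1+C\sum_{j:\,\tau_j>\tau}\ \sup_{g\in\mathcal G_j}h\big(\mathcal C(g,\tau_j),\tau_j\big)\log\Big(2+\frac{\operatorname{diam}\mathcal C(g,\tau_j)}{\rho_j}\Big)$$

*queries. In particular, $C\,h(K,\tau)\log^2(2+MR^2/\tau)$ queries suffice.*

See proof in Appendix D.1.

*Remark 3.5.* Suppose that $e^n$ balls of radius $r$ cover $K$. Then error $Mr^2/n^2$ is reached with $O(n\log^2(2+nR/r))$ queries. This is the accelerated rate with the covering radius $r$ in place of $R$.

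**Corollary 3.6 (Polytopes).** *Suppose that $K$ is a polytope with $V$ vertices. Let $N^*$ be the least number of queries that guarantees a $\tau$-solution on $\mathcal F_M$. Then*

$$\tfrac17k'(K,\tau)-1\le N^*\le C\,k'(K,\tau)\log(2V)\log^3(2+MR^2/\tau).$$

See proof in Appendix D.2.

## 4 The Continuous-Time Scenario

On a general convex set, the continuous counterpart of PGD is

$$\dot\delta(t)\in-\nabla\Phi(\delta(t))-N_K(\delta(t)),\tag{4}$$

where $N_K$ is the normal cone. On the boundary of a ball, when $-\nabla\Phi$ points outward, this is the equation studied in [1].

Say that PGD or the flow *converges linearly* if there are $\beta,c>0$ such that, from every start in $K$, the distance to the solution set at step or time $t$ is at most $\beta e^{-ct}$ times its initial value. The next statement follows from the known link between linear convergence and quadratic growth [2]. We include it for comparison.

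**Proposition 4.1.** *Fix $K$, $g$ and $0<\eta\le1/M$. The following are equivalent.*

*(a) There are $p\in K$ and $\mu>0$ with $\langle g,x-p\rangle\ge\frac\mu2\|x-p\|^2$ on $K$.*

*(b) PGD (2) converges linearly for every $\Phi\in\mathcal F_M$ with $g^\triangle=g$.*

*(c) The flow (4) converges linearly for every such $\Phi$.*

See proof in Appendix E.

## 5 Connections and Interpretations

Condition (a) of Proposition 4.1 places the caps within $O(\sqrt\tau)$ of one point. Theorem 3.1 allows a subspace, which may change with the direction and the height of the cap.

To see the difference, let $M=1$ and let $K$ be the convex hull of $q$ balls of radius at most $1$. Let $p_l$ minimize the unit functional $u$ on ball $l$. A point of $\mathcal C(u,s)$ has the form $\sum\theta_lx_l$, with $x_l$ in ball $l$ and $\sum\theta_l\langle u,x_l-p_l\rangle\le s$. Since $\|x_l-p_l\|^2\le2\langle u,x_l-p_l\rangle$, this point is within $\sqrt{2s}$ of $\sum\theta_lp_l$. Hence $k\le\max\{q,2\}$, and Theorem 3.3 gives a dimension-free linear rate. By Proposition 4.1, PGD loses its linear rate for some objective once $K$ has an exposed face containing a segment.

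Both exponents of $k$ are sharp. Take $g=0$, a small $\rho$ and $d=\lceil2/\rho\rceil$.

- On the unit Euclidean ball, $k\le\lceil1/\rho\rceil$. Lemma C.2, applied to the points $-s/\sqrt n$, shows that $\lfloor1/(8\rho)\rfloor$ queries are necessary.
- On the unit $\ell_1$ ball, summing the squared distances from the vertices to a subspace gives $d_n^2\ge1-n/d$. So $k$ again has order $1/\rho$. However, $k'\le\lceil\rho^{-2/3}\rceil$, and Corollary 3.6 gives $k^{2/3}$ queries up to logarithms.

## 6 Examples

### 6.1 Norm Balls

On $\mathbb B(0,\epsilon)$, the cap $\mathcal C(g,\tau)$ lies within $\sqrt{2\epsilon\tau/\|g\|}$ of a point. If $g^\triangle\ne0$, the terms of Theorem 3.1 are eventually $O(1+\sqrt{M\epsilon/\|g^\triangle\|})$. This recovers the accelerated linear rate, for any radius.

Other balls allow a better exponent. Let $K$ be the unit $\ell_p$ ball with $1<p\le2$. Put $\lambda=\|g^\triangle\|_{p^*}>0$, where $p^*$ is the dual exponent, and suppose that $\kappa=M/\lambda\ge2$.

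If $\tau_j\le\lambda^2/(8M)$, every $g\in\mathcal G_j$ has dual norm at least $\lambda/2$. For $x,y\in K$ we have [3]

$$\Big\|\frac{x+y}2\Big\|_p^2+(p-1)\Big\|\frac{x-y}2\Big\|_p^2\le1.$$

Hence $\mathcal C(g,\tau_j)$ has $\ell_p$ diameter at most $4\rho_j\sqrt{\kappa/(p-1)}$. The unit $\ell_p$ ball is covered by $e^n$ Euclidean balls of radius $O_p((\log(2d)/n)^{1/p-1/2})$ [4]. So these terms of Theorem 3.4 are

$$O_p\big(\kappa^{p/(p+2)}\log\kappa\,\log(2d)\big).$$

For $p<2$, this is linear convergence with an exponent of $\kappa$ below $1/2$.

The exponent is optimal for one constant-factor reduction of the error. Take $d\ge2n$ and $t=\sqrt{2\tau/\lambda}\le1$. Let $g$ equal $-\lambda(2n)^{-1/p^*}$ on the first $2n$ coordinates and zero elsewhere. For $s\in\{\pm1\}^n$, the points

$$x_s=\frac{(2n)^{-1/p}}{\sqrt{1+t^2}}\,(1-ts_1,1+ts_1,\dots,1-ts_n,1+ts_n,0,\dots,0)$$

lie in $\mathcal C(g,\tau)$. Let $x_0$ be their mean and $u_i=(e_{2i-1}-e_{2i})/\sqrt2$. Lemma C.2 applies whenever $\sqrt{2\kappa}\ge8\sqrt n(2n)^{1/p}$, which for large $\kappa$ allows $n$ of order $\kappa^{p/(p+2)}$.

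### 6.2 Density Matrices and Simplices

Let $K=\{X\succeq0:\operatorname{tr}X=1\}$ with the Frobenius norm. Suppose that the $(q+1)$-st smallest eigenvalue of $g^\triangle$ exceeds the smallest by $\Delta>0$. For $\tau_j\le\Delta^2/(32M)$, the same gap is at least $\Delta/2$ for each $g\in\mathcal G_j$.

Write $X\in\mathcal C(g,\tau_j)$ in an eigenbasis of $g$, with a leading block of size $q$. Then $t=\operatorname{tr}X_{22}\le2\tau_j/\Delta$, and

$$2\|X_{12}\|^2+\|X_{22}\|^2\le2t(1-t)+t^2\le4\tau_j/\Delta.$$

Thus $k=O(q^2+\sqrt{M/\Delta})$. Bounding the earlier terms by (3), Theorem 3.1 gives

$$O\Big(M/\Delta+\big(q^2+\sqrt{M/\Delta}\big)\log(2+M/\tau)\Big)$$

queries, for any matrix size. No growth condition on $\Phi$ and no uniqueness of the solution are needed.

On the simplex there is no off-diagonal block, so the distance is at most $t\le\rho_j$. The bound becomes $O(M/\Delta+q\log(2+M/\tau))$.

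## 7 Conclusion

The linear rate on a ball extends to every constraint whose caps are thin outside a bounded number of directions. Up to logarithms, these are the only constraints on which a deterministic method can guarantee a comparable dimension-free rate from a gradient bounded away from zero. PGD and its flow exploit this geometry only when there are no exceptional directions.

# Appendix

## A Related Work

### A.1 Curved Constraints

Linear convergence on strongly convex sets with a nonvanishing gradient goes back to Levitin and Polyak [5]. Recent lower bounds on such sets [6] count linear minimizations over $K$, which are free in our model. Garber [7] obtained linear convergence without strong convexity in the case $q=1$ of Section 6.2.

### A.2 Query Complexity

The classical bounds and the centre-of-gravity method are presented in [8]. The closest recent works are [10, 11], which improve the classical rates when the feasible set and the regularity of the objective have different geometries. In particular, [11] uses deep cuts. We claim no priority for global rates on $\ell_p$ balls.

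Our proofs borrow several tools:

- The descent step is that of accelerated level methods [12].
- Lemma C.2 adapts the locally smoothed resisting oracle of [9]. The maximal-volume argument after it is Auerbach's.
- The integral $W$ in Appendix D.1 is the Wills functional, whose relation to covering numbers is studied in [13].
- Appendix D also uses Maurey's sampling argument and the dyadic iteration from the Hyers–Ulam theory of approximately affine maps.

The contributions are the bounds in terms of caps, their amortization across scales, the characterization, and the entropy bound for arbitrary convex sets.

## B Limitation

The methods compute widths, nets and barycentres, and we make no claim about their running time. The lower bound covers deterministic methods and concerns one scale of accuracy. We do not prove that its costs add across scales. Accordingly, Theorem 3.3 characterizes polylogarithmic complexity: bounded flat dimension gives $O(\log(1/\tau))$ queries, while that query bound only forces $k=O(\log^{3/2}(1/s))$. For an arbitrary set, the complexity is determined only up to the exponents $2/3$ and $1$ and logarithmic factors.

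## C Proofs of Theorems 3.1–3.3

Let $\mathcal N_\sigma$ be the law $N(0,\sigma^2I)$. We use two published facts.

**(F1)** For a log-concave probability density, a half-space whose boundary contains the barycentre has mass at most $1-1/e$ [14].

**(F2)** If $Z=\{z:|\langle u_i,z\rangle|\le2\sigma,\ i\le m\}$ with unit vectors $u_i$, then

$$\mathcal N_\sigma(Z+b)\ge0.95^m\,e^{-\|b\|^2/(2\sigma^2)}.$$

For $b=0$, (F2) follows from Šidák's inequality [15]. The general case follows by averaging the density at $b+z$ and $b-z$.

### C.1 The Method

The method keeps a point $y\in K$, a number $U$, and the maximum $\psi\le\Phi$ of all linearizations obtained so far. At the start of stage $j$,

$$\Phi(y)\le U\le\min_K\psi+\tau_j.\tag{5}$$

To initialize, query any point of $K$, let $y$ minimize $\psi$ on $K$, and put $U=\psi(y)+\tau_0$. Smoothness gives (5).

At the start of stage $j$, write $\tau=\tau_j$, $\rho=\rho_j$, $U_0=U$, and freeze the set

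$$S_j=\{x\in K:\psi(x)\le U_0\}.$$

Choose an integer $n\ge1$ and a log-concave probability density $\pi$, as specified in C.2 or D.1. Put

$$\gamma=\sqrt n\,\rho/4,\qquad\sigma=\gamma/2,\qquad A=\mathbb R^d.$$

Let $Q=\{x\in K:\psi(x)\le U_0-\tau/2\}$, always with the current $\psi$. Repeat the following while $U>U_0-\tau/4$ and $\min_K\psi<U_0-3\tau/4$.

1. Let $c$ be the barycentre of $\pi$ restricted to $A$. While $\operatorname{dist}(c,Q)>\gamma$, make a *cut*: intersect $A$ with $\{x:\langle\mathcal P_Qc-c,x-c\rangle\ge0\}$ and recompute $c$.
2. Put $z=\mathcal P_Qc$. Query $x=y+(z-y)/n$ and update $\psi$ and $Q$.
3. If $Q\ne\emptyset$ and $\operatorname{dist}(c,Q)\le\gamma$, make a *descent*: replace $y$ by $y+(\mathcal P_Qc-y)/n$ and $U$ by $U-\tau/(8n)$.

The sets $S_j$ are nested and contain $\delta^\triangle$.

**Lemma C.1.** *(i) A stage with $m$ cuts uses at most $2n+m+1$ queries and establishes (5) for $j+1$.*

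*(ii) $S_j\subset\mathcal C(g,\tau_j)$ for some $g\in\mathcal G_j$.*

*(iii) After $m$ cuts with unit normals $u_1,\dots,u_m$, we have $\pi(A)\le(1-1/e)^m$ and $Q+Z\subset A$, with $Z$ as in (F2).*

*(iv) During step 1, $Q$ contains a translate of $S_{j+1}/3$.*

*Proof.* (i) In a descent, the new projection $z^+$ satisfies $\|z^+-z\|\le2\gamma$, so $\|y^+-x\|\le2\gamma/n$. The linearization at $x$ is at most $U$ at $y$ and at most $U_0-\tau/2$ at $z^+$. By smoothness,

$$\Phi(y^+)\le\Big(1-\frac1n\Big)U+\frac{U_0-\tau/2}n+\frac{2M\gamma^2}{n^2}\le U-\frac\tau{4n}+\frac\tau{8n}.$$

So $\Phi(y)\le U$ is preserved. There are at most $2n$ descents. Every other pass, except possibly the last, is followed by a cut. Either stopping condition gives $U-\min_K\psi\le3\tau/4$.

(ii) By the minimax theorem, some convex combination $\ell$ of the linearizations at the start of the stage has $\min_K\ell=\min_K\psi$. Let $g=\nabla\ell$. Since $\ell\le\psi$, (5) gives $S_j\subset\mathcal C(g,\tau)$. The function $\Phi-\ell$ is nonnegative and $M$-smooth on $\mathbb R^d$, and is at most $\tau$ at $\delta^\triangle$. Hence $\|g^\triangle-g\|^2\le2M\tau$.

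(iii) The mass bound is (F1). When cut $i$ is made at $c_i$, every $x\in Q$ has $\langle u_i,x-c_i\rangle>\gamma=2\sigma$. Afterwards $Q$ only shrinks.

(iv) The loop condition provides $p\in K$ with $\psi(p)<U_0-3\tau/4$. Also $\psi\le U_0$ on $S_{j+1}$. By convexity, $(2p+S_{j+1})/3\subset Q$. ∎

For both choices of $\pi$, the lower bounds on $\pi(A)$ below hold after any number of cuts. They show that the barycentres exist and that each stage ends.

### C.2 Proof of Upper Bound

Let $H(S,t)$ be the logarithm of the largest number of points of $S$ with pairwise distances greater than $t$. Such a maximal set is a $t$-net of $S$.

**Choice of $\pi$.** In stage $j$, take $n=n_j=k(S_j,\tau_j)$ and $r=r_j=n\rho$, so that $r^2/\sigma^2=64n$. There are a subspace $E$ of dimension $q<n$ and a point $a\in E^\perp$ with $\|\mathcal P_{E^\perp}x-a\|\le r$ on $S_j$. Let $\mathbb B_E$ be the unit ball of $E$. Take $\pi$ to be the product of the uniform law on $D=\mathcal P_ES_j+r\mathbb B_E$ and the law $N(a,\sigma^2I)$ on $E^\perp$.

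The set $D$ is covered by $e^{H(S_j,3r)}$ balls of radius $4r$. Comparing the indicator of each ball with a Gaussian density gives

$$\operatorname{vol}_q(D)\le e^{H(S_j,3r)}(2\pi\sigma^2)^{q/2}e^{8r^2/\sigma^2}.\tag{6}$$

**Cuts in one stage.** Suppose that $m$ cuts have been made. Intersect $Z$ with $q$ more slabs of the same width, normal to an orthonormal basis of $E$, and call the result $Z'$. Then $\|\mathcal P_Ez\|\le\gamma\sqrt q\le r/4$ on $Z'$. For $x\in Q$, (F2) and (6) give

$$\pi(x+Z')\ge\frac{(2\pi\sigma^2)^{q/2}}{\operatorname{vol}_q(D)}\,\mathcal N_\sigma\big(Z'+\mathcal P_{E^\perp}x-a\big)\ge0.95^m e^{-H(S_j,3r)-Cn}.$$

Points of $S_j$ more than $3r$ apart have projections on $E$ more than $r$ apart, so their translates of $Z'$ are disjoint. Lemma C.1(iii) therefore yields

$$(1-1/e)^m\ge\pi(A)\ge0.95^m\,e^{H(Q,3r)-H(S_j,3r)-Cn}.$$

We have $\log\big(0.95/(1-1/e)\big)>1/3$. Lemma C.1(iv) gives $H(Q,3r)\ge H(S_{j+1},9r)$. Thus the number $m_j$ of cuts satisfies

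$$m_j\le3\big[H(S_j,3r_j)-H(S_{j+1},9r_j)\big]+Cn_j.\tag{7}$$

The bracket is nonnegative, so (7) also holds when $m_j=0$.

**Summation.** Cover $S_{j+1}$ by $e^{H(S_{j+1},9r_j)}$ balls of radius $9r_j$. Within one ball, consider points of $S_{j+1}$ more than $3r_{j+1}$ apart. Their projections on the subspace of stage $j+1$ are more than $r_{j+1}$ apart. By comparing volumes, there are at most $(1+18r_j/r_{j+1})^{n_{j+1}}$ of them. Hence

$$H(S_{j+1},3r_{j+1})-H(S_{j+1},9r_j)\le18n_{j+1}\frac{r_j}{r_{j+1}}\le21n_j.$$

Also $H(S_0,3r_0)=0$, since $r_0\ge R$. Summing (7) gives $\sum_{j<J}m_j\le C\sum_{j<J}n_j$.

Stop at the first $J$ with $\tau_J\le\tau$. By (5), $y$ is then a $\tau$-solution, and Lemma C.1(i) and (ii) give the stated count. ∎

### C.3 Proof of Lower Bound

**Lemma C.2.** *In the setting of Theorem 3.2, put $\gamma=8\sqrt n\,\rho$. Suppose that there are unit vectors $u_1,\dots,u_n$, a point $x_0\in Q$, and points $x_s\in Q$ for $s\in\{\pm1\}^n$ such that*

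$$s_i\langle u_i,x_s-x_0\rangle\le-\gamma\quad\text{for all }i\text{ and }s.$$

*Then $N\ge n$, even among objectives for which $x_0$ is a $9\tau$-solution.*

*Proof.* Suppose that $N<n$. Add dummy queries and regard the output as the last of $n$ queries $z_1,\dots,z_n$. Put $b=\gamma/(2n)$ and $G=Mb/4=\sqrt{M\tau/n}$, so that $G\gamma=8\tau$.

At query $t$, choose an unused index $i$ maximizing $|\langle u_i,z_t-x_0\rangle|$. Choose the sign $s_i$ so that $s_i\langle u_i,z_t-x_0\rangle\ge0$. Define

$$a_t(x)=s_i\langle u_i,x-x_0\rangle-tb,\qquad f_t=\max\{-\gamma,a_1,\dots,a_t\},$$

$$\Phi_t(x)=\langle g,x\rangle+\min_p\Big\{Gf_t(p)+\frac M2\|x-p\|^2\Big\},$$

and answer according to $\Phi_t$.

The second term is the Moreau envelope of a convex $G$-Lipschitz function. It is convex, $M$-smooth and $G$-Lipschitz, and it lies between $Gf_t-G^2/(2M)$ and $Gf_t$. The minimizing $p$ is within $G/M=b/4$ of $x$.

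For $t'>t$ we have $a_{t'}(z_t)\le a_t(z_t)-b$. So $f_n=f_t$ on $\mathbb B(z_t,b/2)$, and $\Phi_n=\Phi_t$ on $\mathbb B(z_t,b/4)$. All answers therefore agree with the admissible objective $\Phi_n$.

Let $L=\min_K\langle g,\cdot\rangle$. Since $f_n(z_n)\ge-\gamma/2$ and $f_n(x_s)=-\gamma$,

$$\Phi_n(z_n)\ge L-4.5\tau,\qquad\Phi_n(x_s)\le L-7\tau.$$

So the output is not a $\tau$-solution. Finally, $\Phi_n\ge L-8\tau$ on $K$ and $\Phi_n(x_0)\le L+\tau$. ∎

*Proof of Theorem 3.2.* Let $n=\lceil k'/7\rceil-1$. We may assume $n\ge1$. Since $7n<k'$,

$$d_{n-1}(Q)\ge d_{7n-1}(Q)>(7n)^{3/2}\rho\ge16n^{3/2}\rho.$$

Choose $v_i=p_i-q_i$, $i\le n$, with $p_i,q_i\in Q$, spanning a parallelepiped of maximal $n$-volume. This volume is positive because $d_{n-1}(Q)>0$.

Let $E_i$ be the span of the $v_l$ with $l\ne i$. By maximality, $\operatorname{dist}(v,E_i)\le\operatorname{dist}(v_i,E_i)$ for every $v\in Q-Q$. Hence $\operatorname{dist}(v_i,E_i)\ge d_{n-1}(Q)$.

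Let $u_i$ be the unit vector along the component of $v_i$ orthogonal to $E_i$, and put

$$x_0=\frac1{2n}\sum_i(p_i+q_i),\qquad x_s=x_0-\frac1{2n}\sum_is_iv_i.$$

These points are averages of points of $Q$, and

$$s_i\langle u_i,x_s-x_0\rangle=-\frac{\operatorname{dist}(v_i,E_i)}{2n}\le-8\sqrt n\,\rho.$$

Lemma C.2 gives $N\ge n\ge k'/7-1$. The second inequality follows from (3). ∎

### C.4 Proof of Theorem 3.3

Assume (a), and apply Theorem 3.2 with $g=u$ and $\tau=s\le1/4$. The objectives there have gradients of norm at least $1/2$. Hence $k\le(7N+14)^{3/2}$, where $N$ is the bound in (a) for $a=1/2$. This proves (b).

Assume (b). We may take $a\le1$. By (3), the terms of Theorem 3.1 with $\tau_j>a^2/8$ sum to $O(1/a)$.

For the other terms, each $g\in\mathcal G_j$ has $\|g\|\ge a/2$. Therefore $\mathcal C(g,\tau_j)\subset\mathcal C(g/\|g\|,s)$ with $s=2\tau_j/a\in(\tau,1/4]$. If the larger cap has flat dimension $n$ at height $s$, the term is at most $\lceil n\sqrt{2/a}\rceil$. There are $O(\log(1/\tau))$ terms, which proves (a) and the last assertion. ∎

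## D Proofs of Entropy Bounds

### D.1 Proof of Theorem 3.4

Use the method of C.1 with $n=h(S,\tau_j)$, where $S=S_j$. Put $r=n\rho$ and $R_S=\operatorname{diam}S$. Projecting the centres of a cover onto $S$ gives an $r$-net $X\subset S$ with $|X|\le e^n$. Let $a(x)$ be a nearest point of $X$ to $x$, and let $P=\operatorname{conv}X$. Take the log-concave density

$$\pi(y)=\frac{(2\pi\sigma^2)^{-d/2}}{W}\exp\Big(-\frac{\operatorname{dist}(y,P)^2}{2\sigma^2}\Big),$$

where $W$ is the normalizing constant. Let $l\ge0$ be the least integer with $2^l\ge R_S^2/r^2$. We will show that $\log W\le C(l+1)n$.

**Rounding errors have small Gaussian width.** Let $\xi$ be a standard Gaussian vector. Define

$$\beta=\max\Big\{\big|\big\langle\xi,\tfrac{a+a'}2-a''\big\rangle\big|:a,a',a''\in X,\ \big\|\tfrac{a+a'}2-a''\big\|\le4r\Big\},$$

$$\beta'=\max_{a,a'\in X}|\langle\xi,a-a'\rangle|.$$

The Gaussian maximal inequality gives $\mathbb E\beta\le Cr\sqrt n$ and $\mathbb E\beta'\le CR_S\sqrt n$.

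Fix $\xi$ and put $f(x)=\langle\xi,a(x)\rangle$ on $S$. Because $S$ is convex and $X$ is an $r$-net,

$$\Big|f\Big(\frac{x+x'}2\Big)-\frac{f(x)+f(x')}2\Big|\le\beta\qquad(x,x'\in S).$$

On $X$, $f$ equals $\langle\xi,\cdot\rangle$. By induction, every average $\bar a$ of $2^l$ points of $X$ satisfies $|f(\bar a)-\langle\xi,\bar a\rangle|\le l\beta$.

Given $x\in P$, sample these points independently from a law on $X$ with mean $x$. By Chebyshev's inequality, some sample satisfies both

$$\|\bar a-x\|\le2R_S2^{-l/2}\le2r,\qquad|\langle\xi,\b\bar a-x\rangle|\le2\beta'2^{-l/2}.$$

The first inequality gives $\|a(\bar a)-a(x)\|\le4r$, and hence $|f(\bar a)-f(x)|\le\beta$. Consequently,

$$F(\xi):=\sup_{x\in P}\langle\xi,x-a(x)\rangle\le(l+1)\beta+2\beta'2^{-l/2}.$$

So $\mathbb EF\le C(l+1)r\sqrt n$. Moreover, $F$ is $r$-Lipschitz.

**The normalizing constant.** We have $P\subset X+T$, where $T=\{x-a(x):x\in P\}$. Summing over $X$ and using Gaussian concentration,

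$$W\le|X|\,\mathbb E\exp\sup_{v\in T}\Big(\frac{\langle\xi,v\rangle}\sigma-\frac{\|v\|^2}{2\sigma^2}\Big)\le\exp\Big(n+\frac{\mathbb EF}\sigma+\frac{r^2}{2\sigma^2}\Big).$$

Since $r/\sigma=8\sqrt n$, this gives $\log W\le C(l+1)n$.

**Counting cuts.** For $x\in Q$, the density $W\pi$ dominates that of $N(a(x),\sigma^2I)$. By Lemma C.1(iii) and (F2),

$$(1-1/e)^m\ge\pi(x+Z)\ge W^{-1}\,0.95^m e^{-32n}.$$

Thus $m\le Cn\log(2+R_S/\rho)$. Lemma C.1(i) and (ii) give the first bound of the theorem. For the second, there are $O(\log(2+MR^2/\tau))$ stages, and $h(S_j,\tau_j)\le h(K,\tau)$ in each. ∎

### D.2 Proof of Corollary 3.6

The lower bound is Theorem 3.2 with $g=0$.

For the upper bound, let $n=k'(K,\tau)$. Then $K$ lies within $n^{3/2}\rho$ of some $a+E$, where $\dim E<n$ and $a\in E^\perp$. The set $\mathcal P_EK$ is covered by $(1+2R/\rho)^n$ balls of radius $\rho$.

The set $\mathcal P_{E^\perp}K-a$ is the convex hull of at most $V$ points of norm at most $n^{3/2}\rho$. By independent sampling, each of its points is within $n\rho$ of an average of $n$ of them.

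Hence $K$ is covered by $\big(V(1+2R/\rho)\big)^n$ balls of radius $2n\rho$. It follows that

$$h(K,\tau)\le Cn\log(2V)\log(2+R/\rho),$$

and Theorem 3.4 completes the proof. ∎

## E Proofs in Continuous-Time Scenario

We prove Proposition 4.1. For $x\in K$, PGD satisfies the standard inequality

$$2\eta\big(\Phi(\delta_{i+1})-\Phi(x)\big)\le\|\delta_i-x\|^2-\|\delta_{i+1}-x\|^2.\tag{8}$$

The flow (4) has a unique solution [16]. For almost every $t$ it satisfies

$$\tfrac{d}{dt}\|\delta-x\|^2\le-2\big(\Phi(\delta)-\Phi(x)\big),\qquad\tfrac d{dt}\Phi(\delta)=-\|\dot\delta\|^2.\tag{9}$$

Assume (a). Optimality forces $\delta^\triangle=p$, and convexity gives $\Phi(x)-\Phi(p)\ge\frac\mu2\|x-p\|^2$ on $K$. Taking $x=p$ in (8) and (9) yields the rates $(1+\eta\mu)^{-i/2}$ and $e^{-\mu t/2}$. So (b) and (c) hold.

Conversely, let $p$ minimize $\langle g,\cdot\rangle$ on $K$, and take

$$\Phi(x)=\langle g,x-p\rangle+\frac M2\int_0^{\|x-p\|}\min\{t^2,1\}\,dt.$$

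This function is in $\mathcal F_M$. Its unique minimizer on $K$ is $p$, with $\Phi(p)=0$ and $\nabla\Phi(p)=g$.

Under (b) or (c), the distance to $p$ is halved after a fixed time $T$ from every start $x$, where a PGD step counts as time $\eta$. Use (8) with the current iterate as comparison point, or the second part of (9). The Cauchy–Schwarz inequality then gives

$$\tfrac14\|x-p\|^2\le2T\,\Phi(x).$$

The integral term of $\Phi$ is cubic near $p$. So the inequality in (a) holds near $p$ for some $\mu>0$. Scaling along segments from $p$ extends it to all of the bounded convex set $K$, with a smaller $\mu$. ∎
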